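\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Bias}{\operatorname{Bias}}

\title{\bf Exact bias of normalized scale-invariant inequality indices under Gamma mixtures with arbitrary rates, and the populations for which it vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vila and Quintino computed the bias of the $U$-statistic estimator of a normalized scale-invariant inequality index (NSII) under finite Gamma mixtures with a common rate. They showed that it tends to zero, and that it is zero when there is one component. We allow arbitrary rates, expand the bias to every order in $1/n$, and prove the converse. For every nonlinear convex or concave generator, a finite mixture with two or more distinct components has a bias of exact polynomial order, which vanishes for at most finitely many sample sizes. Outside finite mixtures, the converse depends on the index. For a class containing the Shannon entropy index and the power indices with $0<p\leqslant2$, $p\ne1$, unbiasedness at all sample sizes characterizes the Gamma family among all nondegenerate positive laws with finite mean. For the Gini coefficient this characterization is false: we construct continuous Gamma mixtures, not themselves Gamma laws, under which the sample Gini coefficient is exactly unbiased for every $n\geqslant2$. The construction applies to every $m$th Gini index and to almost every linear order-statistic index.
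\end{abstract}

\section{Introduction}

An inequality index is usually estimated by dividing a measure of dispersion by the sample mean. Such a ratio is in general biased, and for the Gini coefficient the bias matters in small samples \citep{Deltas}. Gamma populations are an exception. \citet{Baydil} proved that the sample Gini coefficient is then unbiased at every sample size, and \citet{Shih} traced this to the independence property of \citet{Lukacs}. \citet{VSQa} obtained the same conclusion for all normalized scale-invariant inequality indices (NSIIs),
\[
I(g)=\frac{\E[g(X_1,\ldots,X_m)]}{mC_g\mu},
\]
where the generator $g$ is symmetric and homogeneous of degree one, $C_g$ is a normalizing constant, and $\mu$ is the population mean.

For finite Gamma mixtures with a common rate, the exact bias was found by \citet{VSa} for the Gini coefficient and by \citet{VSQb} for the $m$th Gini index. \citet[Theorem 2.3 and Corollary 2.4]{VQ} treated every NSII. They deduced that the bias tends to zero and that it vanishes for a single component, and they proposed component-specific rates as a problem for further work. Their results give no rate of decay and do not decide whether a mixture with several components can have zero bias.

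For general nonnegative populations, \citet{DYZ} expressed the moments of statistics normalized by the sample sum as integrals over exponential tilts. This identity is our starting point. \citet{VSb} used its Gini case and asked how far unbiasedness extends beyond the Gamma family. They characterized that family by the property that every tilt is a rescaling, which is a sufficient condition for unbiasedness. \citet[Remark 1]{Shih} pointed out that his argument yields no converse, and gave two-point laws for which the sample Gini coefficient is unbiased at $n=2$. To our knowledge, no nondegenerate law outside the Gamma family was known to give unbiasedness at every sample size.

Our aim is to remove the common-rate assumption and to study when the bias vanishes. After recording the exact expectation for arbitrary rates (Theorem~\ref{thm:exact}), we prove three results. Within finite Gamma mixtures, and under a shape condition on $g$, zero bias at infinitely many sample sizes forces a single component (Theorem~\ref{thm:finite}). For a class of generators whose second derivative is completely monotone up to sign, zero bias at all sample sizes forces a Gamma or degenerate law, with no assumption beyond positivity and a finite mean (Theorem~\ref{thm:char}). For order-statistic generators, including that of the Gini coefficient, there are non-Gamma continuous Gamma mixtures with zero bias at all sample sizes (Theorem~\ref{thm:counter}).

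Unbiasedness at all sample sizes turns out to be a constant regression condition, so these results also belong to the theory of characterizations \citep{KLR}. For the product and smoothed CV indices, and the power index with $p=2$, the regression is quadratic and Theorem~\ref{thm:char} reduces to the classical setting of \citet{LL}. The other cases need a different argument. \citet{LS} showed, under regularity conditions, that independence of the sample mean and the sample Gini coefficient characterizes the Gamma law. Theorem~\ref{thm:counter} shows that independence cannot be weakened to constant regression.

Section~\ref{sec:finite} deals with finite mixtures. Section~\ref{sec:char} proves the characterization, and Section~\ref{sec:counter} constructs the exactly unbiased continuous mixtures. Section~\ref{sec:end} lists the cases that remain open.

\section{NSII estimation under Gamma mixtures with arbitrary rates}\label{sec:finite}

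We first write the expectation of the estimator as an average of population indices. We then specialize to finite mixtures and study the order of the bias.

\subsection{Model and NSII framework}

Let $m\geqslant2$. Throughout, $g:(0,\infty)^m\to[0,\infty)$ is measurable and symmetric, and satisfies
\begin{enumerate}
\item[(A1)] $g(c\boldsymbol x)=cg(\boldsymbol x)$ for $c>0$;
\item[(A2)] $C_g=\sup_{\boldsymbol x}g(\boldsymbol x)/\sum_i x_i\in(0,\infty)$.
\end{enumerate}
Table~\ref{tab:g} recalls the generators considered by \citet{VQ}.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Index & Generator\\
\hline
Gini; maximum; minimum & $|x_1-x_2|$; \ $\max\{x_1,x_2\}$; \ $\min\{x_1,x_2\}$\\
$m$th Gini; extended $m$th Gini & $x_{m:m}-x_{1:m}$; \ $x_{k:m}-x_{j:m}$, $j<k$\\
Linear order-statistic & $\sum_k a_kx_{k:m}$, \ $a_1\leqslant\cdots\leqslant a_m=1$, \ $\sum_ka_k=0$\\
Smoothed CV; product & $(x_1-x_2)^2/s$; \ $x_1x_2/s$\\
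Power, $p>0$, $p\neq1$ & $(x_1^p+x_2^p)s^{1-p}$\\
Shannon entropy & $-x_1\log(x_1/s)-x_2\log(x_2/s)$\\
Symmetric subcase, $\theta>0$ & $(x_1x_2)^\theta s^{1-2\theta}$\\
\hline
\end{tabular}
\caption{Generators of NSIIs. Here $s=x_1+x_2$, and $x_{1:m}\leqslant\cdots\leqslant x_{m:m}$ are the ordered arguments.}
\label{tab:g}
\end{table}

Let $X_1,X_2,\ldots$ be iid with a law $P$ on $(0,\infty)$ of finite mean $\mu=\mu(P)$. The index $I(g)=I(g;P)$ lies in $[0,1]$. For $n\geqslant m$, its estimator and the bias are
\[
\widehat{I(g)}=\frac{1}{mC_g\overline X}\binom nm^{-1}\sum_{1\leqslant i_1<\cdots<i_m\leqslant n}g(X_{i_1},\ldots,X_{i_m}),
\qquad
\Bias_n=\E[\widehat{I(g)}]-I(g).
\]
A finite Gamma mixture with $\ell$ components has density
\begin{equation}\label{eq:mix}
f(x)=\sum_{r=1}^\ell\pi_r\frac{\lambda_r^{\alpha_r}}{\Gamma(\alpha_r)}x^{\alpha_r-1}\e^{-\lambda_rx},\qquad x>0,
\end{equation}
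where $\pi_r,\alpha_r,\lambda_r>0$, $\sum_r\pi_r=1$, and the pairs $(\alpha_r,\lambda_r)$ are distinct.

For any law $P$ on $[0,\infty)$, define its Laplace transform and its exponential tilts by
\[
L_P(t)=\int\e^{-tx}P(\mathrm dx),\qquad P_t(\mathrm dx)=\frac{\e^{-tx}P(\mathrm dx)}{L_P(t)},\qquad t\geqslant0.
\]
The mean $\mu(P_t)=-L_P'(t)/L_P(t)$ is nonincreasing in $t$. If $P$ has no atom at zero, $-\log L_P$ is an increasing bijection of $[0,\infty)$. We denote its inverse by $\tau_P$ and put
\[
J(w)=I(g;P_{\tau_P(w)}),\qquad w\geqslant0.
\]
This function is continuous, takes values in $[0,1]$, and has $J(0)=I(g)$. We write $\Delta_{k-1}$ for the unit simplex in $(0,\infty)^k$, with $\mathrm d\boldsymbol v=\mathrm dv_1\cdots\mathrm dv_{k-1}$. The simplex $\Delta_0$ is a point of mass one.

\subsection{Expectation and finite-sample bias}

Identity \eqref{eq:tilt} below is Corollary 1 of \citet{DYZ} after a change of variable.

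\begin{lemma}[Tilting representation]\label{lem:tilt}
For every law $P$ on $(0,\infty)$ with finite mean,
\begin{equation}\label{eq:tilt}
\E[\widehat{I(g)}]=\int_0^\infty J(w)\,n\e^{-nw}\dd w,\qquad n\geqslant m.
\end{equation}
Moreover, with $T=X_1+\cdots+X_m$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Bias_n=0$ for every $n\geqslant m$;
\item[(b)] $\Bias_n=0$ for all $n$ in a set $\mathcal N$ with $\sum_{n\in\mathcal N}1/n=\infty$;
\item[(c)] $I(g;P_t)$ does not depend on $t\geqslant0$;
\item[(d)] $\E[g(X_1,\ldots,X_m)\mid T]=C_gI(g)\,T$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Exchangeability, the identity $1/s=\int_0^\infty\e^{-ts}\dd t$ and Tonelli's theorem give
\begin{equation}\label{eq:laplace}
\E[\widehat{I(g)}]=\frac{n}{mC_g}\int_0^\infty\E\bigl[g(X_1,\ldots,X_m)\e^{-tT}\bigr]L_P(t)^{n-m}\dd t.
\end{equation}
The right side equals $n\int_0^\infty I(g;P_t)\mu(P_t)L_P(t)^n\dd t$. Substituting $w=-\log L_P(t)$ proves \eqref{eq:tilt}. Thus (c) implies (a), and (a) implies (b).

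Assume (b). The function $z\mapsto\int_0^\infty\{J(w)-J(0)\}\e^{-zw}\dd w$ is bounded and analytic on $\operatorname{Re}z>1$, and vanishes on $\mathcal N$. The map $z\mapsto1-2/z$ sends this half-plane onto the unit disc. The zeros $\zeta_k$ of a nonzero bounded analytic function on the disc satisfy $\sum_k(1-|\zeta_k|)<\infty$ \citep[Theorem 15.23]{Rudin}. Our function is therefore zero, and uniqueness of Laplace transforms gives (c).

Finally, (c) says that $\E[\{g(X_1,\ldots,X_m)-C_gI(g)T\}\e^{-tT}]=0$ for all $t\geqslant0$. By the same uniqueness theorem, this is equivalent to (d).
\end{proof}

\begin{theorem}\label{thm:exact}
Under \eqref{eq:mix}, let $L(t)=\sum_r\pi_r(1+t/\lambda_r)^{-\alpha_r}$ and
\[
\Psi(t)=\sum_{j_1,\ldots,j_m=1}^\ell\Bigl(\prod_{i=1}^m\pi_{j_i}\lambda_{j_i}^{\alpha_{j_i}}\Bigr)A_{\boldsymbol j}\,
\E_{\operatorname{Dir}(\alpha_{j_1},\ldots,\alpha_{j_m})}\left[\frac{g(V_1,\ldots,V_m)}{(t+\sum_i\lambda_{j_i}V_i)^{A_{\boldsymbol j}+1}}\right],
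\]
where $A_{\boldsymbol j}=\sum_{i=1}^m\alpha_{j_i}$. Then, for $n\geqslant m$,
\[
I(g)=\frac{\Psi(0)}{mC_g\sum_r\pi_r\alpha_r/\lambda_r},\qquad
\E[\widehat{I(g)}]=\frac{n}{mC_g}\int_0^\infty\Psi(t)L(t)^{n-m}\dd t.
\]
\end{theorem}

\begin{proof}
Expand $\prod_{i\leqslant m}f(x_i)$ and substitute $\boldsymbol x=s\boldsymbol v$, with $s>0$ and $\boldsymbol v\in\Delta_{m-1}$. By (A1), the integral in $s$ equals $\Gamma(A_{\boldsymbol j}+1)(t+\sum_i\lambda_{j_i}v_i)^{-A_{\boldsymbol j}-1}$. Hence $\Psi(t)=\E[g(X_1,\ldots,X_m)\e^{-tT}]$, and \eqref{eq:laplace} applies.
\end{proof}

When the rates coincide we may take them equal to one. Expanding $L^{n-m}$ and using $\int_0^\infty(1+t)^{-a-1}\dd t=1/a$ then gives Theorem 2.3 of \citet{VQ}.

\subsection{Exact order and nonvanishing of the bias}

A converse requires a condition on $g$, since the estimator is constant when $g$ is a multiple of $\sum_ix_i$. We use the following one.
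\begin{enumerate}
\item[(A3)] Either $g$ is convex or concave and is not a multiple of $\sum_ix_i$, or $m=2$ and $v\mapsto g(v,1-v)$ is monotone and nonconstant on $(0,1/2)$.
\end{enumerate}
The $m$th Gini and linear order-statistic generators in Table~\ref{tab:g} are convex, and all the bivariate generators satisfy the second alternative. Only the extended $m$th Gini generator may fail (A3).

\begin{lemma}\label{lem:cov}
Assume (A3). Let $\boldsymbol V\sim\operatorname{Dir}(\alpha,\ldots,\alpha)$ and $\tilde g(\boldsymbol x)=g(\boldsymbol x)-c\sum_ix_i$, with $c\in\mathbb R$. If $\E[\tilde g(\boldsymbol V)]=0$, then $\E[\tilde g(\boldsymbol V)V_1^z]\ne0$ for every $z>0$ with $z\ne1$.
\end{lemma}

\begin{proof}
Under the second alternative, put $W=\min\{V_1,V_2\}$, which has a positive density on $(0,1/2)$. By symmetry,
\[
2\,\E[\tilde g(\boldsymbol V)V_1^z]=\operatorname{Cov}\bigl(g(W,1-W),\,W^z+(1-W)^z\bigr).
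\]
The first function of $W$ is monotone and nonconstant, and the second is strictly monotone. The covariance is therefore nonzero.

Suppose now that $g$ is convex; in the concave case, change the sign of $\tilde g$. Let $Z_1,\ldots,Z_m$ be iid $\operatorname{Gamma}(\alpha,1)$, and let $h(x)=\E[\tilde g(x,Z_2,\ldots,Z_m)]$. The sum of the $Z_i$ is independent of their proportions, so
\[
\E[h(Z_1)Z_1^a]=\E[(Z_1+\cdots+Z_m)^{1+a}]\;\E[\tilde g(\boldsymbol V)V_1^a],\qquad a\geqslant0.
\]
This vanishes for $a=0$. By symmetry and $\sum_iV_i=1$, it also vanishes for $a=1$. Thus $h$ is orthogonal to all affine functions under the law of $Z_1$.

The function $h$ is convex, and we claim that $h\not\equiv0$. Otherwise, for all $x,x'>0$, the continuous nonnegative function
\[
\boldsymbol y\mapsto g(x,\boldsymbol y)+g(x',\boldsymbol y)-2g((x+x')/2,\boldsymbol y)
\]
would have mean zero at $\boldsymbol y=(Z_2,\ldots,Z_m)$, and would vanish everywhere. Then $g$ would be affine in each variable, hence a polynomial. By (A1) and symmetry it would be a multiple of $\sum_ix_i$, which is excluded.

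Since $\E[h(Z_1)]=0$, the set $\{h<0\}$ is a nonempty interval $(x_1,x_2)\ne(0,\infty)$. If $x_1=0$, then $h(x)(x-x_2)$ is nonnegative and not identically zero, contradicting orthogonality. The case $x_2=\infty$ is excluded in the same way. Let $l$ be the affine function that agrees with $x^z$ at $x_1$ and $x_2$. Since $x^z$ is strictly convex or strictly concave, $h(x)\{x^z-l(x)\}$ never changes sign and is nonzero on $(x_1,x_2)$. Hence $\E[h(Z_1)Z_1^z]=\E[h(Z_1)\{Z_1^z-l(Z_1)\}]\neq0$.
\end{proof}

\begin{theorem}\label{thm:finite}
Let the population have density \eqref{eq:mix}, and put $b_k=J^{(k)}(0)$.
\begin{enumerate}
\item[(a)] For every $K\geqslant1$, as $n\to\infty$,
\[
\Bias_n=\sum_{k=1}^K\frac{b_k}{n^k}+O(n^{-K-1}),\qquad
b_1=\frac{C_gI(g)\operatorname{Var}(X_1)-\operatorname{Cov}(g(X_1,\ldots,X_m),X_1)}{C_g\mu^2}.
\]
\item[(b)] If (A3) holds and $\ell\geqslant2$, then $b_k\ne0$ for some $k\geqslant1$. For the least such $k$, $\Bias_n\sim b_kn^{-k}$.
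\end{enumerate}
In particular, under (A3), $\Bias_n=0$ for infinitely many $n$ if and only if $\ell=1$.
\end{theorem}

\begin{proof}
The Laplace transforms $\Psi$ and $L$ are real analytic on $t>-\min_r\lambda_r$, where $L>0>L'$. Hence $J$ extends to a real analytic function on an open interval containing $[0,\infty)$. Since $J$ is bounded on $[0,\infty)$, we have
\[
J(w)=\sum_{k=0}^K\frac{b_kw^k}{k!}+O(w^{K+1})
\]
on this whole half-line. Inserting this in \eqref{eq:tilt} gives the expansion. At $t=0$, the derivatives of $\int g\dd P_t^{\otimes m}$ and $\mu(P_t)$ are $-m\operatorname{Cov}(g,X_1)$ and $-\operatorname{Var}(X_1)$. Together with $\tau_P'(0)=1/\mu$, this yields $b_1$.

For (b), suppose that $b_k=0$ for all $k\geqslant1$. Then $J$ is constant by analyticity. Put $\tilde g(\boldsymbol x)=g(\boldsymbol x)-C_gI(g)\sum_ix_i$. By Lemma~\ref{lem:tilt}(d), for almost every $s>0$,
\begin{equation}\label{eq:section}
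\int_{\Delta_{m-1}}\tilde g(\boldsymbol v)\prod_{i=1}^mf(sv_i)\dd\boldsymbol v=0.
\end{equation}

Let $\alpha=\min_r\alpha_r$. For any real $b$, expanding the exponentials gives an absolutely convergent series
\[
f(x)=Cx^{\alpha-1}\e^{bx}\Bigl(1+\sum_zc_zx^z\Bigr),\qquad C>0.
\]
Here $z$ runs over the locally finite set of positive numbers of the form $\alpha_r-\alpha+k$, with $k=0,1,2,\ldots$. The coefficient $c_1$ equals a constant minus $b$, so we can choose $b$ with $c_1=0$.

Distinct functions $x^{a}\e^{-\lambda x}$ have distinct orders of growth and are therefore linearly independent. Since $\ell\geqslant2$, some $c_z$ is nonzero. Take the least such $z$, and note that $z\neq1$. Dividing \eqref{eq:section} by a positive factor, we obtain
\[
0=\E[\tilde g(\boldsymbol V)]+mc_zs^z\,\E[\tilde g(\boldsymbol V)V_1^z]+o(s^z)
\]
along a sequence $s\downarrow0$, where $\boldsymbol V\sim\operatorname{Dir}(\alpha,\ldots,\alpha)$. Both expectations must vanish, contrary to Lemma~\ref{lem:cov}. This proves (b).

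If $\ell=1$, each $P_t$ is a rescaling of $P$, so the bias is zero by Lemma~\ref{lem:tilt}.
\end{proof}

\begin{remark}
For the smoothed CV index with weights $(0.6,0.4)$, shapes $(0.5,5)$ and a common rate, part (a) gives $b_1\approx0.270$. This agrees with the exact biases $0.0054$ and $0.0027$ reported by \citet{VQ} for $n=50$ and $n=100$.
\end{remark}

\section{Characterization of Gamma populations by exact unbiasedness}\label{sec:char}

We now drop the mixture assumption and impose a condition on the generator instead.
\begin{enumerate}
\item[(A4)] The function $g$ extends continuously to $[0,\infty)^m$. There is a sign $\sigma\in\{-1,1\}$ such that, for every $\boldsymbol y\in(0,\infty)^{m-1}$,
\[
\sigma\,\partial_x^2g(x,\boldsymbol y)=\int_0^\infty\e^{-ux}\,\Pi_{\boldsymbol y}(\mathrm du),\qquad x>0,
\]
where $\Pi_{\boldsymbol y}$ is a nonzero positive measure on $(0,\infty)$ without atoms.
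\end{enumerate}
Under (A4), define
\[
g_0(\boldsymbol x)=-\sigma\Bigl\{g(\boldsymbol x)-g(1,0,\ldots,0)\sum_ix_i\Bigr\},\qquad H(P)=\int g_0\dd P^{\otimes m}.
\]
The ratio $H(P)/\mu(P)$ is an affine function of $I(g;P)$. Part (a) of the next lemma is a strict form of a standard property of the Laplace transform order \citep[Section 5.A]{SS}.

\begin{lemma}\label{lem:H}
Assume (A4).
\begin{enumerate}
\item[(a)] If $P$ and $Q$ are laws on $(0,\infty)$ with finite means and $L_P\geqslant L_Q$, then $0<H(P)\leqslant H(Q)$. Equality of $H(P)$ and $H(Q)$ then forces $P=Q$.
\item[(b)] $H$ is weakly continuous on the set of laws on $[0,\infty)$ with mean at most one.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g_0(\cdot,\boldsymbol y)$ is concave, and $g_0(x,\boldsymbol y)/x=g_0(1,\boldsymbol y/x)\to0$ as $x\to\infty$. Its derivative therefore tends to zero at infinity. Integrating (A4) twice gives
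\[
g_0(x,\boldsymbol y)=g_0(0,\boldsymbol y)+\int_0^\infty(1-\e^{-ux})u^{-2}\,\Pi_{\boldsymbol y}(\mathrm du).
\]
In particular, $g_0$ is strictly increasing in each variable on $(0,\infty)^m$, and there $g_0(\boldsymbol x)=g_0(2\boldsymbol x)-g_0(\boldsymbol x)>0$. If $L_P\geqslant L_Q$ and $P\ne Q$, analyticity shows that $L_P>L_Q$ outside a countable set. Hence
\[
\int g_0(x,\boldsymbol y)\,(Q-P)(\mathrm dx)=\int_0^\infty\{L_P(u)-L_Q(u)\}u^{-2}\,\Pi_{\boldsymbol y}(\mathrm du)>0.
\]
Replacing $P$ by $Q$ one coordinate at a time proves (a).

For (b), let $R(\boldsymbol x)=\sum_{i<j}\sqrt{x_ix_j}$. On the closed simplex, $R$ vanishes only at the vertices, where $g_0$ also vanishes. By compactness and homogeneity, for each $\varepsilon>0$ there is $C_\varepsilon$ with
\[
0\leqslant g_0(\boldsymbol x)\leqslant\varepsilon\sum_ix_i+C_\varepsilon R(\boldsymbol x).
\]
If $\mu(P)\leqslant1$, the first term has mean at most $m\varepsilon$, and $R$ has norm at most $\binom m2$ in $L^2(P^{\otimes m})$. Thus the continuous function $g_0$ is uniformly integrable over these laws, and (b) follows.
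\end{proof}

The following proof is a nonlinear version of the maximum principle argument used for the convolution equation of \citet{CD}.

\begin{theorem}\label{thm:char}
Assume (A4), and let $P$ be any law on $(0,\infty)$ with finite mean. The equivalent conditions of Lemma~\ref{lem:tilt} hold if and only if $P$ is a Gamma law or a point mass.
\end{theorem}

\begin{proof}
Every tilt of a Gamma law or a point mass is a rescaling of it, which proves sufficiency. Conversely, assume Lemma~\ref{lem:tilt}(c). Rescale so that $\mu(P)=1$, and put $c=H(P)>0$. Then $P$ belongs to
\[
\mathcal S=\bigl\{Q\text{ a law on }(0,\infty):\ \mu(Q)=1,\ H(Q_t)=c\,\mu(Q_t)\text{ for all }t\geqslant0\bigr\}.
\]

\emph{Step 1: $\mathcal S$ is weakly compact.} By Markov's inequality, any sequence in $\mathcal S$ has a subsequence $Q^k$ converging weakly to a law $Q$ on $[0,\infty)$ with $\mu(Q)\leqslant1$. For $t>0$ we have $Q^k_t\to Q_t$ weakly and $\mu(Q^k_t)\to\mu(Q_t)$, and all these means are at most one. Lemma~\ref{lem:H}(b) gives $H(Q)=c$, and $H(Q_t)=c\,\mu(Q_t)$ for $t>0$. Letting $t\downarrow0$ shows that $\mu(Q)=1$.

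Suppose that $Q(\{0\})>0$. Then $Q_t(\{0\})\to1$ as $t\to\infty$, so $Q_t$, rescaled to mean one, converges weakly to the point mass at zero. The value of $H$ at each rescaled law is $c$. Lemma~\ref{lem:H}(b) gives $c=0$, a contradiction. Hence $Q\in\mathcal S$.

\emph{Step 2: a comparison principle.} For a law $Q$ on $(0,\infty)$ with mean one, let $M_Q(w)=\mu(Q_{\tau_Q(w)})\in(0,1]$. Then $\tau_Q(w)=\int_0^w\mathrm du/M_Q(u)$. Thus $M_Q$ determines $Q$, and $M_Q\leqslant M_{Q'}$ implies $L_Q\geqslant L_{Q'}$. By Lemma~\ref{lem:H}(a),
\begin{equation}\label{eq:compare}
M_Q\leqslant M_{Q'}\quad\Longrightarrow\quad H(Q)\leqslant H(Q'),\ \text{with equality only if }Q=Q'.
\end{equation}
For $a>0$ let $G^a$ be the Gamma law with shape and rate $1/a$, and let $G^0$ be the point mass at one. Then $M_{G^a}(w)=\e^{-aw}$, so $a\mapsto H(G^a)$ is strictly decreasing on $[0,\infty)$.

For $h\geqslant0$, let $Q^{[h]}$ be $Q_{\tau_Q(h)}$ rescaled to mean one. This operation maps $\mathcal S$ into itself, and
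\[
M_{Q^{[h]}}(w)=M_Q(h+w)/M_Q(h).
\]

\emph{Step 3: extremal laws.} Fix $h>0$. Weak convergence implies locally uniform convergence of Laplace transforms and their derivatives on $(0,\infty)$. For $Q\in\mathcal S$, the function $L_Q$ decreases strictly from one to zero. Hence $Q\mapsto M_Q(h)$ is continuous on $\mathcal S$. Let $Q$ be a maximizer, and write $M_Q(h)=\e^{-ah}$ with $a\geqslant0$.

Since $Q^{[w]}\in\mathcal S$, we have $M_Q(w+h)\leqslant\e^{-ah}M_Q(w)$ for all $w\geqslant0$. This says that $M_{Q^{[h]}}\leqslant M_Q$. Both laws have $H=c$, so \eqref{eq:compare} gives $Q^{[h]}=Q$. The continuous function $\e^{aw}M_Q(w)$ therefore has period $h$. Let it attain its maximum at $w_+$ and its minimum at $w_-$. Then
\[
M_{Q^{[w_+]}}\leqslant M_{G^a}\leqslant M_{Q^{[w_-]}},
\]
and \eqref{eq:compare} gives $c\leqslant H(G^a)\leqslant c$. Thus $a$ is the unique solution of $H(G^a)=c$, and it does not depend on $h$.

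The same argument applies to a minimizer, starting from $M_{Q^{[h]}}\geqslant M_Q$, and leads to the same $a$. Consequently $M_P(h)=\e^{-ah}$ for every $h>0$, and $P=G^a$.
\end{proof}

\begin{corollary}
Consider the Shannon entropy index, the product index, the smoothed CV index, a power index with $0<p\leqslant2$, $p\ne1$, or a symmetric subcase index with $0<\theta\leqslant1$. For a nondegenerate positive population with finite mean, the estimator is unbiased for every $n\geqslant2$ if and only if the population is Gamma.
\end{corollary}

\begin{proof}
These generators are continuous on $[0,\infty)^2$, and by homogeneity it suffices to check (A4) at $y=1$. For the first four, $\partial_x^2g(x,1)$ equals, respectively,
\[
-\frac1{x(1+x)},\qquad-\frac2{(1+x)^3},\qquad\frac8{(1+x)^3},\qquad p(p-1)\frac{1+x^{p-2}}{(1+x)^{p+1}}.
\]
For $a\geqslant0$ and $b>0$, the function $x^{-a}(1+x)^{-b}$ is the Laplace transform of an absolutely continuous positive measure, so (A4) holds.

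The case $\theta=1$ is the product index. For $0<\theta<1$, apply Cauchy's formula to $x^{\theta-1}(1+x)^{1-2\theta}$ on the plane cut along $(-\infty,0]$. This gives
\[
g(x,1)=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{x}{x+s}\,s^{\theta-1}|1-s|^{1-2\theta}\dd s.
\]
The second derivative of $x/(x+s)$ is $-s\int_0^\infty u^2\e^{-u(x+s)}\dd u$, so (A4) holds here too.
\end{proof}

\section{Exactly unbiased estimation under continuous Gamma mixtures}\label{sec:counter}

For order-statistic generators we show that Theorem~\ref{thm:char} has no analogue, and that finiteness of the mixture is needed in Theorem~\ref{thm:finite}. We look for a density proportional to $\e^{-x}\sum_{j\in\mathbb Z}p_jx^{\alpha+\ii j\omega-1}$, which is formally a common-rate mixture with complex shapes. Lemma~\ref{lem:cov} excluded perturbations $x^z$ with positive exponents $z\ne1$. For suitable $\alpha$, however, the corresponding expectation vanishes at a purely imaginary $z$. We pass from this zero to an exact solution by a Lyapunov--Schmidt reduction, as in the theory of Hopf bifurcation \citep{CR}. Log-periodic solutions are familiar from other characterization problems \citep{KLR}.

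\subsection{Order-statistic generators}

In this section $g(\boldsymbol x)=\sum_{k=1}^ma_kx_{k:m}$ is nonnegative, and the $a_k$ are not all equal. They need not be monotone. The identities $\sum_{|A|=k}\min_{i\in A}x_i=\sum_j\binom{m-j}{k-1}x_{j:m}$ form a triangular system. Hence there are unique numbers $\beta_k$ with
\[
g(\boldsymbol x)=\sum_{k=1}^m\beta_k\binom mk^{-1}\sum_{A\subset\{1,\ldots,m\},\,|A|=k}\min_{i\in A}x_i.
\]
Let $d\geqslant2$ be the largest $k$ with $\beta_k\ne0$, and let $\alpha_0=d/(d-1)$. For iid $Z_i\sim\operatorname{Gamma}(\alpha_0,1)$, put
\begin{equation}\label{eq:rho}
\rho_0=(d-1)\,d^{\alpha_0}\,\Gamma(\alpha_0)^{d-1}\sum_{k=2}^d\frac{\beta_k}{\beta_d}\,\frac{\E[\min\{Z_1,\ldots,Z_k\}]}{\alpha_0}.
\end{equation}
We work with the symmetric function of $d$ variables
\[
\gamma(\boldsymbol x)=\sum_{k=2}^d\beta_k\binom dk^{-1}\sum_{A\subset\{1,\ldots,d\},\,|A|=k}\min_{i\in A}x_i.
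\]
For every law $P$ with finite mean, it satisfies
\begin{equation}\label{eq:ggamma}
\int g\dd P^{\otimes m}=\beta_1\mu(P)+\int\gamma\dd P^{\otimes d}.
\end{equation}

\subsection{Dirichlet integrals with complex shapes}

We parametrize the shape by $\alpha=(d+\delta)/(d-1)$, with $|\delta|\leqslant1/2$. Put $\eta=1/(2d)$, so that $\alpha\geqslant1+\eta$. For $\boldsymbol z\in\mathbb C^d$ with all real parts equal to $\alpha$, write $Z=\sum_lz_l$ and
\[
\B(\boldsymbol z)=\int_{\Delta_{d-1}}\prod_lv_l^{z_l-1}\dd\boldsymbol v=\frac{\prod_l\Gamma(z_l)}{\Gamma(Z)},\qquad
D(\boldsymbol z)=\int_{\Delta_{d-1}}\gamma(\boldsymbol v)\prod_lv_l^{z_l-1}\dd\boldsymbol v.
\]
We use the same symbol $\B$ for any number of arguments.

\begin{lemma}\label{lem:dir}
Let $\Lambda=\max_{l\geqslant2}|z_l|$. There is $s>0$ such that, uniformly in $\delta$ and $\boldsymbol z$,
\[
\B(\boldsymbol z)=O(\Lambda^s|z_1|^{-d-\delta}),\qquad
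D(\boldsymbol z)=-\frac{\beta_d\,d^{\,d-1-Z}}{d-1}\,z_1^{-d}+O(\Lambda^s|z_1|^{-d-\eta}).
\]
\end{lemma}

\begin{proof}
Write $O_*(u)$ for a quantity bounded in modulus by $C\Lambda^Cu$, where $C$ depends only on $d$. Note that $|z_l|\geqslant1$ for every $l$.

When $\operatorname{Re}a$ stays in a compact subset of $(0,\infty)$, Stirling's formula gives $|\Gamma(a)|\asymp|a|^{\operatorname{Re}a-1/2}\e^{-\pi|\operatorname{Im}a|/2}$ \citep[Section 5.11]{NIST}. For two such numbers $a$ and $b$, the ratio $|a+b|/|a|$ and its reciprocal are at most $C|b|$. Since $|\operatorname{Im}(a+b)|\leqslant|\operatorname{Im}a|+|\operatorname{Im}b|$, it follows that
\begin{equation}\label{eq:beta}
|\B(a,b)|\leqslant C|b|^C|a|^{-\operatorname{Re}b}.
\end{equation}
For an index set $A$, let $\boldsymbol z_A$ be the corresponding subvector and $Z_A$ its sum. If $1\in A$, then $|Z_A|^{-1}=O_*(|z_1|^{-1})$, and
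\begin{equation}\label{eq:multibeta}
\B(\boldsymbol z_A)=O_*(|z_1|^{-(|A|-1)\alpha}).
\end{equation}
Indeed, this is trivial for $|A|=1$. Otherwise $\B(\boldsymbol z_A)=\B(z_1,Z_A-z_1)\B(\boldsymbol z_{A\setminus\{1\}})$, and the last factor is bounded. Taking $|A|=d$ proves the first assertion.

For $A=\{1,\ldots,k\}$ with $2\leqslant k\leqslant d$, we next show that
\begin{equation}\label{eq:min}
K(\boldsymbol z_A):=\int_{\Delta_{k-1}}\min_lv_l\prod_{l=1}^kv_l^{z_l-1}\dd\boldsymbol v
=-\frac{k^{k-1-Z_A}}{k-1}\,z_1^{-k}+O_*(|z_1|^{-k-\eta}).
\end{equation}
Use $\min_lv_l=\min_{l\geqslant2}v_l-(\min_{l\geqslant2}v_l-v_1)_+$. The first term contributes
\[
K(z_2,\ldots,z_k)\,\B(z_1,Z_A-z_1+1)=O_*(|z_1|^{-(k-1)\alpha-1})=O_*(|z_1|^{-k-\eta}).
\]
In the integral of the positive part, substitute $v_1=\e^{-t}/k$ and
\[
v_l=v_l(t)=\e^{-t}/k+(1-\e^{-t})y_l,\qquad 2\leqslant l\leqslant k,\quad \boldsymbol y\in\Delta_{k-2}.
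\]
That integral becomes $k^{-z_1}\int_0^\infty\e^{-z_1t}F(t)\dd t$, where
\[
F(t)=(1-\e^{-t})^{k-1}\int_{\Delta_{k-2}}\min_ly_l\prod_{l=2}^kv_l(t)^{z_l-1}\dd\boldsymbol y.
\]
For $r\geqslant1$ we have $|v_l^{(r)}(t)|\leqslant\e^{-t}\leqslant kv_l(t)$, and also $|v_l(t)^{z_l-1}|\leqslant1$. Hence $F^{(r)}(t)=O_*(1)$ uniformly in $t\geqslant0$, for $r\leqslant k+1$. Moreover, $F^{(r)}(0)=0$ for $r<k-1$. Since $\int_{\Delta_{k-2}}\min_ly_l\dd\boldsymbol y=1/\{(k-1)(k-1)!\}$, we have
\[
F^{(k-1)}(0)=\frac{k^{k-1-(Z_A-z_1)}}{k-1}.
\]
Integrating by parts $k+1$ times proves \eqref{eq:min}.

The case $k=d$ of \eqref{eq:min} gives the main term of $D$. For any set $A$ of size $k$ with $2\leqslant k<d$, grouping the coordinates in $A$ and in $A^c$ gives
\[
\int_{\Delta_{d-1}}\min_{l\in A}v_l\prod_lv_l^{z_l-1}\dd\boldsymbol v=K(\boldsymbol z_A)\,\B(Z_A+1,Z_{A^c})\,\B(\boldsymbol z_{A^c}).
\]
Apply \eqref{eq:beta}--\eqref{eq:min}. If $1\in A$, the product is $O_*(|z_1|^{-k-(d-k)\alpha})$. If $1\notin A$, it is $O_*(|z_1|^{-(k\alpha+1)-(d-k-1)\alpha})$. Both bounds are $O_*(|z_1|^{-d-\eta})$.
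\end{proof}

Let $\B_0=\B(\alpha,\ldots,\alpha)$, $c(\delta)=D(\alpha,\ldots,\alpha)/\B_0$ and $\nu=\min\{d,d+\delta\}$. The linearized problem is governed by
\[
\phi(\delta,\xi)=\{D-c(\delta)\B\}(\alpha+\ii\xi,\alpha,\ldots,\alpha),\qquad\xi\in\mathbb R.
\]
We need a frequency at which $\phi$ vanishes in a stable way, and at whose higher multiples it does not vanish.

\begin{lemma}\label{lem:zero}
Assume $\rho_0\notin\{-1,0,1\}$, and let $0<\delta_0<1/2$. There exist a disc $\mathbb D=\{\zeta\in\mathbb C:|\zeta|\leqslant r\}$ with $r>0$, a constant $c_0>0$, and continuous functions $\delta:\mathbb D\to(-\delta_0,\delta_0)$, $\omega:\mathbb D\to[1,\infty)$ and $\chi:\mathbb D\to\mathbb C\setminus\{0\}$ such that, on $\mathbb D$,
\begin{enumerate}
\item[(a)] $|\chi(\zeta)\phi(\delta,\omega)-\zeta|\leqslant r/2$;
\item[(b)] $|\phi(\delta,N\omega)|\geqslant c_0|N|^{-\nu}$ for all integers $N$ with $|N|\geqslant2$.
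\end{enumerate}
\end{lemma}

\begin{proof}
Define
\begin{align*}
\psi(\delta,\xi)&=-\beta_d^{-1}(d-1)d^{\,d\alpha-d+1}(\ii\xi)^d\phi(\delta,\xi),\\
\rho(\delta)&=\beta_d^{-1}(d-1)d^{\,d\alpha-d+1}\Gamma(\alpha)^{d-1}c(\delta).
\end{align*}
The function $\rho$ is real and smooth. Since $\E[\gamma(Z_1,\ldots,Z_d)]=d\alpha_0c(0)$, we have $\rho(0)=\rho_0$. By Stirling's formula,
\[
\B(\alpha+\ii\xi,\alpha,\ldots,\alpha)=\Gamma(\alpha)^{d-1}(\ii\xi)^{-d-\delta}\{1+O(1/\xi)\}.
\]
Together with Lemma~\ref{lem:dir}, this gives, uniformly for $\xi\geqslant1$ and $|\delta|\leqslant1/2$,
\begin{equation}\label{eq:psi}
\psi(\delta,\xi)=d^{-\ii\xi}+\rho(\delta)\e^{-\ii\pi\delta/2}\xi^{-\delta}+O(\xi^{-\eta}).
\end{equation}

For small $\delta_*\ne0$ with the sign of $\log|\rho_0|$, put $\omega_*=|\rho(\delta_*)|^{1/\delta_*}$. Both main terms of \eqref{eq:psi} then have modulus one at $(\delta_*,\omega_*)$. As $\delta_*\to0$, the number $\omega_*$ varies continuously and tends to infinity. The argument of the first term therefore tends to $-\infty$, while that of the second stays bounded. By the intermediate value theorem, the two terms cancel along a sequence $\delta_*\to0$. All limits below are taken along this sequence, on which $|\delta_*|\asymp1/\log\omega_*$.

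Set $r=\omega_*^{-\eta/2}$. For $\zeta=x+\ii y\in\mathbb D$, define
\[
\delta=\delta_*+\frac{x}{\log\omega_*},\qquad\omega=\omega_*-\frac{y}{\log d}.
\]
Uniformly on $\mathbb D$, we have $\omega^{-\eta}=o(r)$ and
\[
d^{-\ii\omega}=d^{-\ii\omega_*}\{1+\ii y+o(r)\},\qquad
\rho(\delta)\e^{-\ii\pi\delta/2}\omega^{-\delta}=-d^{-\ii\omega_*}\{1-x+o(r)\}.
\]
Thus $d^{\ii\omega_*}\psi(\delta,\omega)=\zeta+o(r)$. The left side is a continuous nonvanishing multiple $\chi(\zeta)$ of $\phi(\delta,\omega)$, so (a) holds far enough along the sequence.

For $N\geqslant2$, the second term of \eqref{eq:psi} at $\xi=N\omega$ has modulus $\{1+O(r)\}N^{-\delta}$. Consequently, uniformly in $N$ and $\zeta$,
\begin{align*}
|\psi(\delta,N\omega)|&\geqslant|1-N^{-\delta}|-O(r)\max\{1,N^{-\delta}\}\\
&\geqslant\{1-2^{-|\delta|}-O(r)\}\max\{1,N^{-\delta}\}.
\end{align*}
Since $r=o(|\delta_*|)$ and $\delta/\delta_*\to1$, the first factor in the last line is eventually at least $|\delta_*|/2$. Fix one sufficiently late member of the sequence. The definition of $\psi$ now gives (b) for $N\geqslant2$, and complex conjugation gives it for $N\leqslant-2$.
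\end{proof}

\subsection{Construction of the populations}

\begin{theorem}\label{thm:counter}
Assume $\rho_0\notin\{-1,0,1\}$, and let $0<\varepsilon_0<1/2$. There exist $\alpha$ with $|\alpha-\alpha_0|<\varepsilon_0$, a frequency $\omega>0$, and a real, continuous, nonconstant $2\pi$-periodic function $p$ with $|p-1|<\varepsilon_0$, such that the population with density
\begin{equation}\label{eq:density}
f(x)=C\,x^{\alpha-1}\e^{-x}\,p(\omega\log x),\qquad x>0,
\end{equation}
satisfies
\[
\E[\widehat{I(g)}]=I(g)\qquad\text{for every }n\geqslant m.
\]
This population is a mixture of the laws $\operatorname{Gamma}(\alpha+1,\lambda)$, $\lambda>1$, with a positive mixing density. It is not a Gamma law.
\end{theorem}

\begin{proof}
Fix the objects in Lemma~\ref{lem:zero}, with $\delta_0=\varepsilon_0$. Constants may depend on these objects, but not on $\zeta\in\mathbb D$ or on the small parameter $\varepsilon$ introduced below.

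\emph{Step 1: the equations.} Take $s$ from Lemma~\ref{lem:dir}, and put
\[
R=\exp\Bigl(\frac\pi2\max_{\mathbb D}\omega\Bigr),\qquad W_j=(1+|j|)^sR^{|j|}.
\]
We work in the real Banach space of pairs $(u,\kappa)$, where $\kappa\in\mathbb R$ and $u=(u_j)_{j\in\mathbb Z}$ satisfies $u_0=0$, $u_{-j}=\overline{u_j}$ and $\|u\|=\sum_jW_j|u_j|<\infty$. The norm is $\|u\|+|\kappa|$. Put $p_0=1$ and $p_j=u_j$ for $j\ne0$. For $\boldsymbol j\in\mathbb Z^d$, let $\boldsymbol z_{\boldsymbol j}=(\alpha+\ii j_l\omega)_{l\leqslant d}$. We shall solve
\begin{equation}\label{eq:EN}
E_N:=\sum_{j_1+\cdots+j_d=N}\bigl[D(\boldsymbol z_{\boldsymbol j})-\{c(\delta)+\kappa\}\B(\boldsymbol z_{\boldsymbol j})\bigr]p_{j_1}\cdots p_{j_d}=0,\qquad N\in\mathbb Z.
\end{equation}

Both $D$ and $\B$ are symmetric, so to estimate a term we may assume $|j_1|\geqslant|j_2|\geqslant\cdots\geqslant|j_d|$. Lemma~\ref{lem:dir} gives
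\[
|D(\boldsymbol z_{\boldsymbol j})|+|\B(\boldsymbol z_{\boldsymbol j})|\leqslant C(1+|j_2|)^s(1+|j_1|)^{-\nu}.
\]
Since $|N|\leqslant\sum_l|j_l|\leqslant d|j_1|$, it follows that
\begin{equation}\label{eq:tame}
(1+|N|)^\nu W_N\bigl\{|D(\boldsymbol z_{\boldsymbol j})|+|\B(\boldsymbol z_{\boldsymbol j})|\bigr\}\leqslant CW_{j_1}\cdots W_{j_d}.
\end{equation}

By the choice of $c(\delta)$, the polynomial $E_N$ in $(u,\kappa)$ has no constant term. Separating its linear part, write
\[
E_N=d\,\phi(\delta,N\omega)u_N-\kappa\B_0\mathbf 1_{\{N=0\}}+Q_N(u,\kappa,\zeta).
\]
Then $Q_{-N}=\overline{Q_N}$. By \eqref{eq:tame}, $Q=(Q_N)$ is a finite sum of multilinear expressions of degree at least two, each bounded uniformly in $\zeta$ for the norm $\sum_N(1+|N|)^\nu W_N|Q_N|$. On the ball of radius $\varrho\leqslant1$ about zero, $Q$ therefore has size at most $C\varrho^2$ and Lipschitz constant at most $C\varrho$ in that norm.

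\emph{Step 2: the equations with $N\neq\pm1$.} Consider the closed set
\[
\mathcal B_\varepsilon=\Bigl\{(u,\kappa):\ u_1=u_{-1}=\varepsilon,\ \sum_{|N|\geqslant2}W_N|u_N|+|\kappa|\leqslant\varepsilon\Bigr\}.
\]
It lies in the ball of radius $(2W_1+1)\varepsilon$. Define a map on it by keeping $u_0$ and $u_{\pm1}$ fixed and setting
\[
u_N\mapsto-\frac{Q_N}{d\,\phi(\delta,N\omega)}\quad(|N|\geqslant2),\qquad\kappa\mapsto\frac{Q_0}{\B_0}.
\]
By Step 1 and Lemma~\ref{lem:zero}(b), the new coordinates have total norm $O(\varepsilon^2)$, and the Lipschitz constant is $O(\varepsilon)$. For small $\varepsilon>0$, the map is thus a contraction of $\mathcal B_\varepsilon$ with constant at most $1/2$, for every $\zeta$. Its fixed point solves \eqref{eq:EN} for all $N\ne\pm1$.

For fixed $(u,\kappa)$, the image under this map is norm-continuous in $\zeta$. Indeed, the summand indexed by $\boldsymbol j$ is continuous in $\zeta$. By \eqref{eq:tame} and Lemma~\ref{lem:zero}(b), its contribution to the norm is at most $C\prod_lW_{j_l}|p_{j_l}|$. This bound is summable and independent of $\zeta$, so dominated convergence applies. As the contraction is uniform, the fixed point is continuous in $\zeta$. By the same domination, so is $Q_1$ evaluated at the fixed point.

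\emph{Step 3: the equations with $N=\pm1$.} At the fixed point, $E_1=d\varepsilon\,\phi(\delta,\omega)+O(\varepsilon^2)$. By Lemma~\ref{lem:zero}(a), the continuous map
\[
\zeta\mapsto\zeta-\frac{\chi(\zeta)E_1}{d\varepsilon}
\]
has modulus at most $r/2+O(\varepsilon)$. For small $\varepsilon$ it maps $\mathbb D$ into itself, and Brouwer's theorem gives a fixed point. There $E_1=0$, and $E_{-1}=\overline{E_1}=0$. All the equations \eqref{eq:EN} now hold.

\emph{Step 4: unbiasedness.} Take $\varepsilon$ so small that also $(2W_1+1)\varepsilon<\varepsilon_0$, and let $p(y)=\sum_jp_j\e^{\ii jy}$. This function is real and continuous, with $|p-1|\leqslant\|u\|<\varepsilon_0$. It is nonconstant because $p_1=\varepsilon$. Let $P$ have density \eqref{eq:density}, with $C$ the normalizing constant. Expand the absolutely convergent series and substitute $\boldsymbol x=(\sum_lx_l)\boldsymbol v$. For $t\geqslant0$ this gives
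\[
\int\Bigl[\gamma(\boldsymbol x)-\{c(\delta)+\kappa\}\sum_lx_l\Bigr]\dd P_t^{\otimes d}
=\frac{C^d}{L_P(t)^d}\sum_{N\in\mathbb Z}\frac{\Gamma(d\alpha+1+\ii N\omega)}{(1+t)^{d\alpha+1+\ii N\omega}}\,E_N=0.
\]
By \eqref{eq:ggamma}, $mC_gI(g;P_t)=\beta_1+d\{c(\delta)+\kappa\}$ for every $t\geqslant0$. Lemma~\ref{lem:tilt} shows that the estimator is unbiased for every $n\geqslant m$.

\emph{Step 5: the mixture representation.} The identity
\[
x^{-1+\ii y}=\frac1{\Gamma(1-\ii y)}\int_0^\infty t^{-\ii y}\e^{-tx}\dd t,\qquad y\in\mathbb R,
\]
yields
\[
f(x)=C\int_1^\infty x^\alpha\e^{-\lambda x}q(\lambda-1)\dd\lambda,\qquad
q(t)=\sum_j\frac{p_j\,t^{-\ii j\omega}}{\Gamma(1-\ii j\omega)}.
\]
Since $|\Gamma(1-\ii y)|^{-2}=\sinh(\pi y)/(\pi y)\leqslant\e^{\pi|y|}$, the choice of $R$ makes this series uniformly convergent, with $|q-1|\leqslant\|u\|<1$. The function $q$ is real and hence positive. Thus $P$ is the asserted mixture, with mixing density proportional to $\lambda^{-\alpha-1}q(\lambda-1)$.

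If $P$ were Gamma, $p(\omega\log x)$ would have the form $C'x^a\e^{bx}$. It is bounded away from zero and infinity, so $a=b=0$ and $p$ would be constant. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:gini}
The conclusion of Theorem~\ref{thm:counter} holds for the Gini coefficient, the maximum and minimum indices, and the $m$th Gini index for every $m\geqslant2$. For each $m$, it holds for every nonnegative generator $\sum_ka_kx_{k:m}$ whose coefficient vector lies outside a union of at most four hyperplanes.
\end{corollary}

\begin{proof}
The Gini coefficient of a Gamma law with shape $\alpha$ is $G(\alpha)=\Gamma(\alpha+1/2)/\{\sqrt\pi\,\Gamma(\alpha+1)\}$; see \citet{Shih}. It is decreasing, with $G(1)=1/2$ and $G(2)=3/8$. For $m=2$ we have $d=\alpha_0=2$, and \eqref{eq:rho} gives $\rho_0=4\{1-G(2)\}=5/2$.

For the $m$th Gini index, inclusion--exclusion gives $\beta_k=(-1)^{k-1}\binom mk$ for $k<m$, and $\beta_m=(-1)^{m-1}-1$. Hence $(d,\beta_d)=(m,-2)$ for even $m$, and $(d,\beta_d)=(m-1,-m)$ for odd $m$. Let $I_0$ be the index of $\operatorname{Gamma}(\alpha_0,1)$. The inequality $(m-1)(x_{m:m}-x_{1:m})\leqslant\sum_{i<j}|x_i-x_j|$ gives $I_0\leqslant G(\alpha_0)\leqslant1/2$. The sum in \eqref{eq:rho} therefore equals $m(1-I_0)/|\beta_d|\geqslant1/2$. Log-convexity of $\Gamma$ gives $\Gamma(\alpha_0)^{d-1}\geqslant\e^{\Gamma'(1)}>1/2$. Since $(d-1)d^{\alpha_0}\geqslant4$, we conclude that $\rho_0>1$.

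For $m\geqslant3$, exclude the hyperplane $\beta_m=0$, so that $d=m$. After multiplication by $\beta_m$, each of the equations $\rho_0=-1,0,1$ is linear in the $\beta_k$, with a nonzero coefficient of $\beta_2$. The $\beta_k$ are obtained from the $a_k$ by an invertible linear map, so these equations define three further hyperplanes.
\end{proof}

\begin{remark}
Let $S=X_1+\cdots+X_n$. Lemma~\ref{lem:tilt}(d) implies $\E[g(X_1,\ldots,X_m)\mid S]=C_gI(g)\,mS/n$. The populations \eqref{eq:density} therefore satisfy $\E[\widehat{I(g)}\mid\overline X]=I(g)$ for every $n\geqslant m$. In particular, constant regression of the sample Gini coefficient on the sample mean does not characterize the Gamma law, even when it is required at every sample size.
\end{remark}

\section{Concluding remarks}\label{sec:end}

The exact bias formula of \citet{VQ} extends to arbitrary rates, and their asymptotic unbiasedness sharpens to a full expansion in $1/n$. Under (A3), their sufficient condition for exact unbiasedness is also necessary among finite Gamma mixtures. Among all nondegenerate positive populations with finite mean, it remains necessary for the generators satisfying (A4). It is not necessary for the Gini coefficient or for any $m$th Gini index.

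Some cases are not settled here. Theorem~\ref{thm:finite}(b) does not cover extended $m$th Gini generators that fail (A3). The power indices with $p>2$ and the symmetric subcase indices with $\theta>1$ are treated only within finite mixtures. Theorem~\ref{thm:counter} leaves out the values $\rho_0\in\{-1,0,1\}$. Finally, our examples for the Gini coefficient are close to a Gamma law with shape two, so their Gini coefficients are close to $3/8$. It remains open which values of the Gini coefficient are attained by non-Gamma populations with an exactly unbiased estimator.

\begin{thebibliography}{99}

\bibitem[Baydil et al.(2025)]{Baydil}
Baydil, B., de la Pe\~na, V. H., Zou, H., and Yao, H. (2025). Unbiased estimation of the Gini coefficient. \emph{Statistics \& Probability Letters}, 222:110376.

\bibitem[Choquet and Deny(1960)]{CD}
Choquet, G. and Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris}, 250:799--801.

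\bibitem[Crandall and Rabinowitz(1977)]{CR}
Crandall, M. G. and Rabinowitz, P. H. (1977). The Hopf bifurcation theorem in infinite dimensions. \emph{Archive for Rational Mechanics and Analysis}, 67:53--72.

\bibitem[de la Pe\~na et al.(2025)]{DYZ}
de la Pe\~na, V. H., Yao, H., and Zou, H. (2025). A scalable formula for the moments of a family of self-normalized statistics. arXiv:2509.14428.

\bibitem[Deltas(2003)]{Deltas}
Deltas, G. (2003). The small-sample bias of the Gini coefficient: Results and implications for empirical research. \emph{Review of Economics and Statistics}, 85:226--234.

\bibitem[Kagan et al.(1973)]{KLR}
Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

\bibitem[Laha and Lukacs(1960)]{LL}
Laha, R. G. and Lukacs, E. (1960). On a problem connected with quadratic regression. \emph{Biometrika}, 47:335--343.

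\bibitem[Lin and Stoyanov(2022)]{LS}
Lin, G. D. and Stoyanov, J. M. (2022). New characterizations of the Gamma distribution via independence of two statistics by using Anosov's theorem. arXiv:2207.11473.

\bibitem[Lukacs(1955)]{Lukacs}
Lukacs, E. (1955). A characterization of the Gamma distribution. \emph{Annals of Mathematical Statistics}, 26:319--324.

\bibitem[Olver et al.(2010)]{NIST}
Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W., editors (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[Rudin(1987)]{Rudin}
Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd edition. McGraw-Hill.

\bibitem[Shaked and Shanthikumar(2007)]{SS}
Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

\bibitem[Shih(2025)]{Shih}
Shih, J.-H. (2025). Expectations of some ratio-type estimators under the gamma distribution. arXiv:2505.05080.

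\bibitem[Vila and Quintino(2026)]{VQ}
Vila, R. and Quintino, F. (2026). Exact finite-sample bias, variance, and MSE of normalized scale-invariant inequality indices under Gamma mixture models. arXiv:2610.05621.

\bibitem[Vila and Saulo(2025a)]{VSa}
Vila, R. and Saulo, H. (2025a). Bias in Gini coefficient estimation for gamma mixture populations. \emph{Statistical Papers}, 66. arXiv:2503.00690.

\bibitem[Vila and Saulo(2025b)]{VSb}
Vila, R. and Saulo, H. (2025b). On the bias of the Gini estimator: Poisson and geometric cases, a characterization of the gamma family, and unbiasedness under gamma distributions. arXiv:2512.14983.

\bibitem[Vila et al.(2026a)]{VSQa}
Vila, R., Saulo, H., and Quintino, F. (2026a). Unbiased estimation of normalized scale-invariant indices under the Gamma distribution. arXiv:2606.22712.

\bibitem[Vila et al.(2026b)]{VSQb}
Vila, R., Saulo, H., and Quintino, F. (2026b). Income inequality estimation with gamma mixtures. arXiv:2607.05763.

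\end{thebibliography}

\end{document}
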